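# Asymptotic Independence of Nonlinear Distortions and Process Noise in Multisine Measurements of Fading Memory Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output residual of the best linear approximation (BLA) consists of a stochastic nonlinear distortion and a process noise term. They are known to be uncorrelated and asymptotically normal, but in general they depend on each other and on the reference. This paper quantifies that dependence for systems with exponentially fading memory and a smooth noise-averaged response, measured in steady state under a periodic reference with uniformly distributed phases. On any $m$ lines of an $N$-point spectrum, both terms can be replaced by independent Gaussian variables that are also independent of the reference on those lines. The mean squared error per line is $O(m/N)$, provided that the reference-to-input gain and the nonzero variances are bounded away from zero there. Without the variance condition it is $O((m/N)^{1/3})$. The order $m/N$ is optimal for every $m\ge2$. The system class includes finite Volterra series with exponentially decaying kernels and possibly non-Gaussian noise. It also includes stable linear plants with bounded discontinuous feedback and white noise at the plant input, without a small gain condition.

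**Index Terms:** best linear approximation, feedback, process noise, random phase multisine, asymptotic independence, Stein's method.

## I. Introduction

Uncertainty bounds on a measured frequency response function are usually calculated as if the disturbances at different frequencies were independent Gaussian variables, unrelated to the excitation. For a nonlinear plant this cannot be exactly true, since the nonlinear distortion is a function of the excitation. It is therefore useful to know on how many frequency lines at once the simplification is accurate.

The BLA framework was developed in [2], [3] and extended to process noise in [4]. Pintelon, Schoukens and Lataire [1] treat continuous-time feedback systems. Their Theorem 1 states that the BLA converges at the rate $O(N^{-1})$. It also states that the distortion $Y_{\rm S}$ and the process noise $Y_{\rm P}$ are mutually uncorrelated, and that each is asymptotically circular normal, uncorrelated over frequency and uncorrelated with the reference. It gives neither their joint distribution nor a distributional error bound. The remaining dependence matters when all lines are combined, as in parametric estimation [5].

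Related limit theorems exist for Fourier transforms of stationary processes [6] and for time averages of static functions of random trigonometric polynomials [7]. Wasserstein bounds are known for sums of independent [8] and weakly dependent [9], [10] vectors. The latter bear on $Y_{\rm P}$ for a frozen reference. They do not cover $Y_{\rm S}$, because every sample of a multisine depends on all of its phases.

Relative to [1]–[4], and for the signal and system classes defined below, this paper adds the following.

- Uncorrelatedness is strengthened to joint asymptotic independence of $Y_{\rm S}$, $Y_{\rm P}$ and the reference on the measured lines.
- The number of lines may grow with $N$, and the error bound has the optimal order in both quantities when the variances are nondegenerate.
- The rates are proven without a Volterra expansion. They hold, for example, for noisy relay loops.

The assumptions are more restrictive than those of [1] in other respects. The reference is periodic with uniform phases, the memory fades exponentially, and the noise-averaged response is smooth. Section V-B shows that some conditions on the phases and the memory are needed even for the $O(N^{-1})$ rate of the BLA.

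Sections II and III specify the signals and the systems. Section IV states the main theorem, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Class of Excitation Signals

Time is measured in sampling periods, $N$ is even, and $\omega_k=2\pi k/N$. A *line* is an index $k\in\{1,\dots,N/2-1\}$. The discrete Fourier transform (DFT) is $X(k)=N^{-1/2}\sum_{t=0}^{N-1}x(t)e^{-j\omega_kt}$.

**Definition 1 (Periodic Reference).** The reference is
$$r(t)=r_0+\frac{2}{\sqrt N}\sum_{k=1}^{N/2-1}A_k\,\mathrm{Re}(\xi_ke^{j\omega_kt}),\qquad t\in\mathbb R,\tag{1}$$
with deterministic amplitudes $0\le A_k\le M$ and $\xi_k=T(\gamma_k)$. The $\gamma_k$ are independent standard normal vectors in $\mathbb R^2$, and $T:\mathbb R^2\to\mathbb C$ has bounded continuous first and second derivatives. The law of $\xi_k$ is rotation invariant, and $\mathbb E|\xi_k|^2=1$.

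Thus $R(k)=A_k\xi_k$. A linear $T$ gives Gaussian periodic noise. The random phase multisine is obtained with $T(\gamma)=e^{2\pi j\mathcal N(\gamma_{[1]})}$, where $\mathcal N$ is the standard normal distribution function. Non-excited lines are allowed.

**Assumption 1 (Riemann Equivalence).** For a function $P$ not depending on $N$, the cumulative power $P_N(\omega)=N^{-1}\sum_{\omega_k\le\omega}A_k^2$ satisfies $\sup_{[0,\pi]}|P_N-P|\le M/N$.

## III. Class of Nonlinear Systems

As in [1], the closed loop is regarded as one system from the reference and the process noise to $z=[y\;u]^T$, where $u$ and $y$ are the plant input and output. The noise may arise in the plant, the actuator or the feedback path.

### A. Fading Memory with Process Noise

A *history* is a bounded continuous function on $(-\infty,0]$. The history of a signal $x$ at time $t$ is $\theta_tx=x(t+\cdot)$. We use a fading memory norm of the type introduced by Boyd and Chua [11],
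$$\|x\|_\lambda=\sup_{s\le0}e^{\lambda s}|x(s)|.$$
The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

Let $\varepsilon_i$, $i\in\mathbb Z$, be independent and identically distributed, with an arbitrary law, and independent of the $\gamma_k$. A superscript $[i]$ means that $\varepsilon_i$ is replaced by an independent copy $\varepsilon_i'$.

**Definition 2 (Class $\mathbb S_{\rm FM}$).** A system belongs to $\mathbb S_{\rm FM}$ if, given the reference $x$, its steady state samples have the joint law of a square integrable sequence
$$z_x(t)=H(\theta_tx;\varepsilon_t,\varepsilon_{t-1},\dots),\qquad t\in\mathbb Z,$$
with $H$ measurable, and if the conditions below hold for some $L,\lambda>0$ and $p\ge0$. Here
$$\Phi(x)=\mathbb Ez_x(0),\qquad \Sigma_\tau(x)=\mathrm{Cov}(z_x(0),z_x(-\tau)),\qquad\Lambda(x)=(1+\|x\|_\lambda)^p.$$

- **(F1)** $\Phi$ is five times continuously differentiable on finite dimensional spaces of histories, and $|D^i\Phi(x)[h_1,\dots,h_i]|\le L\Lambda(x)\prod_l\|h_l\|_\lambda$ for $1\le i\le5$.
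- **(F2)** $\|z_x(0)-z_x^{[i]}(0)\|_{12}\le L\Lambda(x)e^{\lambda i}$ for $i\le0$.
- **(F3)** $|\Sigma_\tau(x)-\Sigma_\tau(x')|\le Le^{-\lambda\tau}(\Lambda(x)+\Lambda(x'))\|x-x'\|_\lambda$ for $\tau\ge0$.

Condition (F2) uses Wu's dependence measure [12]. Regularity is required only of noise averages, so $H$ itself may be discontinuous. The definition covers continuous-time and discrete-time systems.

### B. Finite Volterra Series

**Proposition 1 (Volterra Systems).** Let $w(t)$ be a function of $(\varepsilon_i)_{i\le\lceil t\rceil}$ that commutes with integer shifts. Suppose that, for some $\lambda_0>0$ and all finite $q$,
$$\sup_t\|w(t)\|_q<\infty,\qquad\|w(t)-w^{[i]}(t)\|_q\le C_qe^{-\lambda_0(t-i)}.$$
Let $z$ be a causal finite degree Volterra series in $(r,w)$ whose kernels are measures $g$ with $\int e^{\lambda_0\sum_l\tau_l}|g|(d\tau)<\infty$. Then the system belongs to $\mathbb S_{\rm FM}$.

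*Proof:* See Appendix F.

Exponentially stable filters driven by Gaussian noise, or by a Lévy noise with all moments finite, produce such $w$.

### C. Loops with Hard Nonlinearities

**Proposition 2 (Noisy Feedback Loops).** Consider
$$d\mathsf x=\mathsf A\mathsf x\,dt+\mathsf B\big[(f(\mathsf x)+\mathsf br)\,dt+d\mathsf w\big],\qquad z=\mathsf C\mathsf x+g(\mathsf x)+\mathsf dr,\tag{2}$$
where $\mathsf w$ is a standard Wiener process, $\mathsf A$ is Hurwitz, $(\mathsf A,\mathsf B)$ is controllable, and $f,g$ are bounded Borel functions. The weak solutions started in the remote past converge in law to a steady state, and the system belongs to $\mathbb S_{\rm FM}$ with $p=0$.

*Proof:* See Appendix G.

An example is a stable controllable linear plant with white noise at its input and the relay feedback $u=r-\kappa\,\mathrm{sign}(y)$. Any gain $\kappa$ and any positive noise level are allowed, even if the noiseless loop oscillates. The constants depend on both. The underlying mechanism is the smoothing effect of dither [13].

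## IV. Best Linear Approximation

### A. Definition and Properties

**Definition 3 (BLA and Residuals [1]).** At an excited line, let
$$G_{RZ,N}(j\omega_k)=\begin{bmatrix}G_{RY,N}(j\omega_k)\\G_{RU,N}(j\omega_k)\end{bmatrix}=\frac{\mathbb E\{Z(k)\overline{R(k)}\}}{A_k^2}.$$
At a non-excited line, use the limit $G_{RZ}$ of Theorem 1 instead. Put $G_{{\rm BLA},N}=G_{RY,N}/G_{RU,N}$ and $b_k=[1,\,-G_{{\rm BLA},N}(j\omega_k)]^T$. The stochastic nonlinear distortion and the process noise are
$$Y_{\rm S}(k)=b_k^T\,\mathbb E\{Z(k)|r\},\qquad Y_{\rm P}(k)=b_k^T\big(Z(k)-\mathbb E\{Z(k)|r\}\big).\tag{3}$$
Their variances are denoted by $\sigma_{\rm S}^2(k)$ and $\sigma_{\rm P}^2(k)$.

Consequently $Y(k)=G_{{\rm BLA},N}(j\omega_k)U(k)+Y_{\rm S}(k)+Y_{\rm P}(k)$.

**Theorem 1 (BLA and Joint Distribution of the Residuals).** Let the system belong to $\mathbb S_{\rm FM}$, and let the reference satisfy Definition 1 and Assumption 1.

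1\) There is a bounded function $G_{RZ}=[G_{RY}\;G_{RU}]^T$, depending on the reference only through $r_0$ and $P$, such that $G_{RZ,N}(j\omega_k)=G_{RZ}(j\omega_k)+O(N^{-1})$.

Fix $g_0>0$, let $N$ be sufficiently large, and let $\mathcal K$ be any set of $m$ lines on which $|G_{RU}(j\omega_k)|\ge g_0$. Then $G_{{\rm BLA},N}=G_{RY}/G_{RU}+O(N^{-1})$ on $\mathcal K$, and the following hold for $k,l\in\mathcal K$.

2\) The means of $Y_{\rm S}(k)$, $Y_{\rm S}(k)\overline{R(l)}$ and $Y_{\rm S}(k)Y_{\rm S}(l)$ are exactly zero. So is that of $Y_{\rm S}(k)\overline{Y_{\rm S}(l)}$ for $k\ne l$.

3\) $\mathbb E\{Y_{\rm P}(k)|r\}=0$. The mean of $Y_{\rm P}(k)Y_{\rm P}(l)$ is $O(N^{-1})$. So is that of $Y_{\rm P}(k)\overline{Y_{\rm P}(l)}$ for $k\ne l$.

4\) Suppose that each $\sigma_{\rm S}(k)$ and $\sigma_{\rm P}(k)$, $k\in\mathcal K$, is either zero or at least $c\in(0,1]$. On an enlarged probability space there are $2m$ independent zero mean circular complex normal variables $\Xi_{\rm S}(k),\Xi_{\rm P}(k)$, with variances $\sigma_{\rm S}^2(k),\sigma_{\rm P}^2(k)$, such that

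- (a) $(\Xi_{\rm S},\Xi_{\rm P})$ is independent of $(R(k))_{k\in\mathcal K}$;
- (b) $\Xi_{\rm P}$ is independent of $(r,\Xi_{\rm S})$, where $r$ is the entire reference;
- (c) the error satisfies
$$\frac1m\sum_{k\in\mathcal K}\mathbb E\big\{|Y_{\rm S}(k)-\Xi_{\rm S}(k)|^2+|Y_{\rm P}(k)-\Xi_{\rm P}(k)|^2\big\}\le\frac{C}{c^4}\,\frac mN.\tag{4}$$

5\) Without any condition on the variances, Property 4 holds with the right hand side of (4) replaced by $C(m/N)^{1/3}$.

All constants, including the lower bound on $N$, depend only on $M,T,r_0,L,p,\lambda$ and $g_0$.

*Proof:* See Appendices A–E.

Properties 1–3 correspond to statements in [1], proven here for $\mathbb S_{\rm FM}$. Properties 4 and 5 are the main result.

### B. Measurement Noise

Additive measurement noise that is independent of the other signals and satisfies the noise conditions of Proposition 1 can be included in $\varepsilon_i$. It adds terms to $\Phi$ and $\Sigma_\tau$ that do not depend on $x$, and it preserves (F2), possibly with a smaller $\lambda$ and a larger $L$. Theorem 1 then applies with $Y_{\rm P}$ containing both noise sources.

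### C. Nonparametric Estimation

Local polynomial methods [3] combine the lines in a frequency window. Consider any statistic of $(R,Y_{\rm S},Y_{\rm P})$ on $\mathcal K$ that is 1-Lipschitz in $(Y_{\rm S},Y_{\rm P})$. For fixed $c$, Property 4 shows that substituting the independent Gaussian variables changes it by $O(m/\sqrt N)$ in root mean square. This holds for any dependence of the statistic on $R$ and any position of the lines.

## V. Analytical Examples

### A. Optimality of the Bound

**Theorem 2 (Lower Bound).** Let $u=r$ and $y=r^2+w$, where $w$ is discrete-time white Gaussian noise of unit variance. Let $r$ be the random phase multisine with $r_0=0$ and all $A_k=1$. Then $\sigma_{\rm S}^2(k)=2+O(N^{-1})$ and $\sigma_{\rm P}^2(k)=1$. For $2\le m<N/2$, every random vector $\Xi$ independent of $R(1),\dots,R(m)$ satisfies
$$\frac1m\sum_{k=1}^m\mathbb E|Y_{\rm S}(k)-\Xi(k)|^2\ge\frac{m-1}{2N}.$$

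*Proof:* The BLA is zero. With $\xi_{-a}=\overline{\xi_a}$,
$$Y_{\rm S}(k)=N^{-1/2}\sum_{a+b\equiv k\ ({\rm mod}\ N)}\xi_a\xi_b,\qquad0<|a|,|b|<N/2.$$
The products belonging to different unordered pairs have zero mean and are orthonormal. Counting them gives the variance.

The products with $a,b\ge1$ and $a+b=k\le m$ are functions of $R(1),\dots,R(m)$, so they are orthogonal to $\Xi(k)$. Bessel's inequality gives $\mathbb E|Y_{\rm S}(k)-\Xi(k)|^2\ge(k-1)/N$. Average over $k$. ∎

This system satisfies Proposition 1. For it, the smallest possible error per line tends to zero if and only if $m=o(N)$. The smallest possible total error tends to zero if and only if $m=o(\sqrt N)$.

### B. Role of the Assumptions

The following examples are in discrete time, with $u=r$, $r_0=0$, $|\xi_k|=1$ and, unless stated otherwise, $A_k=1$.

*Phases.* In [1] the phases need only satisfy $\mathbb E\xi_k=\mathbb E\xi_k^2=0$. Take $\xi_k$ uniform on the cube roots of unity, $y=r^2$ and $k=N/3$. Since $-2k\equiv k$ and $\xi_k^3=1$, the BLA equals $N^{-1/2}$, while its limit is zero.

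*Memory.* Take $y(t)=r^2(t)\sum_{i\ge1}i^{-2}r(t-2^i)$ with uniform phases. The autocovariance of $r$ is $1+O(N^{-1})$ at multiples of $N$ and $O(N^{-1})$ at other integer lags. For $N=2^J$, expanding the fourth moments shows that the BLA differs from its white noise value by $2\sum_{i\ge J}i^{-2}+O(N^{-1})$. This is of order $1/\log N$, although the kernel is summable.

*Variances.* Smoothness of $\sigma_{\rm S}^2$ over the excited lines, which is part of [1, Theorem 1], is not asserted here because it depends on the harmonic grid. Take $y=r^2$ and $N$ a multiple of 10, and excite only the lines $k\equiv0,\pm1\pmod5$. Counting pairs gives the limiting variance $6/5$ for $k\equiv0$ and $4/5$ for $k\equiv\pm1$.

## VI. Conclusion

For systems in $\mathbb S_{\rm FM}$ under periodic references with uniform phases, the two residuals of the BLA behave as independent Gaussian noise, in mean square per line, on any $o(N)$ lines where the reference-to-input gain is bounded away from zero. For nondegenerate variances the error is $O(m/N)$, and this order cannot be improved. Non-periodic references, transients, and hard nonlinearities that are not smoothed by noise are outside the scope of the theorem.

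## Appendix A: Auxiliary Inequalities

We write $a\lesssim b$ for $a\le Cb$. In Appendices A–E, $C$ is a constant as in Theorem 1, which may also depend on a moment order $q\ge2$. Unspecified sums over $t$ run from $0$ to $N-1$.

Identify $\xi=(\xi_k)$ with a real vector made of blocks of size two, and write (1) as $r=r_0+\mathcal S\xi$. For a trigonometric polynomial $h$, integrating the derivative of $e^{2\lambda s}h^2(s)$ gives
$$\|h\|_\lambda^2\lesssim\int_{-\infty}^0e^{2\lambda s}\big(h^2(s)+h'^2(s)\big)\,ds.\tag{5}$$
For every real $s$, Parseval's identity bounds both $\sum_t|(\mathcal Sv)(t+s)|^2$ and $\sum_t|(\mathcal Sv)'(t+s)|^2$ by $C|v|^2$. Hence
$$\sum_t\|\theta_t\mathcal Sv\|_\lambda^2\lesssim|v|^2.\tag{6}$$

The variables $r(t)-r_0$ and $r'(t)$ are normalized sums of independent zero mean terms with bounded moments. By (5) and Minkowski's inequality, $\Lambda_t=\Lambda(\theta_tr)$ satisfies $\|\Lambda_t\|_q\lesssim1$. The same holds if coefficients are removed, scaled down or replaced by Gaussian ones.

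We use the Gaussian Poincaré inequality in its $L^q$ form [14]. For a locally Lipschitz function $f$ of a standard normal vector,
$$\|f-\mathbb Ef\|_q\le C_q\|\nabla f\|_q.\tag{7}$$

Finally, let $X,X'$ be square integrable functions of the $\varepsilon_i$. The $i$th martingale difference of $X$ has norm at most $\|X-X^{[i]}\|_2$. Therefore
$$|\mathrm{Cov}(X,X')|\le\sum_i\|X-X^{[i]}\|_2\,\|X'-X'^{[i]}\|_2.\tag{8}$$

## Appendix B: Proof of Properties 1–3

*Property 1.* Let $e_\omega(s)=e^{j\omega s}$ and $\Psi_\omega(x)=D\Phi(x)[e_\omega]$, with the derivative extended complex linearly. A time shift rotates each $\xi_k$, so $r$ is stationary and
$$\mathbb E\{Z(k)\overline{\xi_k}\}=\sqrt N\,\mathbb E\{\Phi(r)\overline{\xi_k}\}.$$
Let $r^{(k)}$ be $r$ without line $k$, and expand $\Phi$ around $r^{(k)}$. The terms of order zero and two contribute nothing, because $\mathbb E\{\xi_k^a\overline{\xi_k}^{\,b}\}=0$ for $a\ne b$. The remainder contributes $O(A_k^3N^{-3/2})$ to $\mathbb E\{\Phi(r)\overline{\xi_k}\}$. At an excited line this gives
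$$G_{RZ,N}(j\omega_k)=\mathbb E\Psi_{\omega_k}(r^{(k)})+O(N^{-1})=\mathbb E\Psi_{\omega_k}(r)+O(N^{-1}).\tag{9}$$
The second equality follows by expanding $\Psi_{\omega_k}$, whose first order term has zero mean.

Following Lindeberg, replace the $\xi_l$ one at a time by circular normal variables of unit variance. The moments agree up to order three. By (F1), each replacement changes $\mathbb E\Psi_\omega(r)$ by $O(N^{-2})$, so the total change is $O(N^{-1})$.

Now take two independent Gaussian references $r_1,r_2$ with periods $N_1,N_2$ and the same $r_0$ and $P$. Put $r_\mu=r_0+\sqrt\mu\,(r_1-r_0)+\sqrt{1-\mu}\,(r_2-r_0)$ for $0<\mu<1$. Gaussian integration by parts gives
$$\frac d{d\mu}\mathbb E\Psi_\omega(r_\mu)=\int_0^\pi\mathbb E\{D^2\Psi_\omega(r_\mu)[e_\nu,e_{-\nu}]\}\,d(P_{N_1}-P_{N_2})(\nu).$$
The integrand is bounded, and it is Lipschitz in $\nu$ because $\|e_\nu-e_{\nu'}\|_\lambda\lesssim|\nu-\nu'|$. Integration by parts in $\nu$ and Assumption 1 bound the integral by $C(N_1^{-1}+N_2^{-1})$. Thus $\mathbb E\Psi_\omega(r)$ converges to a common limit $G_{RZ}(j\omega)$ at the rate $O(N^{-1})$, uniformly in $\omega$.

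This proves Property 1. For large $N$ it also gives the statement on $G_{{\rm BLA},N}$, and $|b_k|\lesssim1$ on $\mathcal K$.

*Property 2.* We have
$$Y_{\rm S}(k)=N^{-1/2}\sum_te^{-j\omega_kt}\,b_k^T\Phi(\theta_tr).\tag{10}$$
A unit shift preserves the law of $r$ and multiplies $Y_{\rm S}(k)$ and $R(k)$ by $e^{j\omega_k}$. This forces all the listed means to vanish, except that of $Y_{\rm S}(k)\overline{R(k)}$. That one vanishes by Definition 3.

*Property 3.* The conditional mean is zero by (3). By (8) and (F2), the stationary sequence $z_{\rm P}(t)=z(t)-\Phi(\theta_tr)$ has autocovariance $O(e^{-\lambda|\tau|})$. In particular, $\sigma_{\rm P}(k)\lesssim1$.

In either listed product, lag $\tau$ is weighted by $N^{-1}$ times a sum of $N-|\tau|$ consecutive powers of an $N$th root of unity different from 1. Such a sum has modulus at most $|\tau|$. Summing over $\tau$ gives $O(N^{-1})$. ∎

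## Appendix C: A Conditional Coupling Lemma

The following lemma is a conditional form of the interpolation argument of Otto and Villani [15], as used in [16] and [8]. The case $B=0$ corresponds to the Stein kernel bound of [16].

**Lemma 1.** Let $\mathcal G$ be generated by a random vector. Let $W\in\mathbb R^d$ satisfy $\mathbb E|W|^2\le d$, and let $\Gamma$ be a square integrable random $d\times d$ matrix. Let $\zeta\in\mathbb R^d$ be standard normal and independent of $(\mathcal G,W,\Gamma)$. Suppose that for every $\eta>0$ there is a $\rho_\eta$ with
$$\mathbb E\{W-\Gamma\zeta/\eta-\rho_\eta\,|\,\mathcal G,W+\eta\zeta\}=0,\qquad\|\rho_\eta\|_2\le B\eta^{-3}.\tag{11}$$
Then there is a standard normal $\Xi$, independent of $\mathcal G$, with
$$\|W-\Xi\|_2\le\|\Gamma-I\|_2+3(B\sqrt d)^{1/2}.$$
It can be constructed from $\mathcal G$, $W$ and an independent uniform variable.

*Proof:* Put $W_\phi=W\cos\phi+\zeta\sin\phi$ for $0<\phi\le\pi/2$. Given $\mathcal G$, the laws of $W_\phi$ solve the continuity equation with velocity
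$$v_\phi=\mathbb E\{\zeta\cos\phi-W\sin\phi\,|\,\mathcal G,W_\phi\}.$$
The 2-Wasserstein distance between two points of such a curve is at most the integral of the $L^2$ norm of the velocity [17, Theorem 8.3.1]. Applying (11) with $\eta=\tan\phi$ gives
$$\|v_\phi\|_2\le\cos\phi\,\|\Gamma-I\|_2+B\cos\phi/\sin^2\phi.$$
Moreover, $\|W-W_{\phi_0}\|_2\le\sqrt{2d}\,\sin\phi_0$. By Minkowski's inequality, the conditional Wasserstein distance between $W$ and $\zeta$ has root mean square at most
$$\sqrt{2d}\,\sin\phi_0+\|\Gamma-I\|_2+B/\sin\phi_0.$$
If $0<B\le\sqrt d$, take $\sin^2\phi_0=B/\sqrt d$. If $B=0$, let $\phi_0\to0$. If $B>\sqrt d$, the trivial bound $\sqrt{2d}$ suffices. A measurable choice of the optimal conditional couplings [18, Corollary 5.22] yields $\Xi$. ∎

## Appendix D: Coupling of the Nonlinear Distortion

This part adapts Chatterjee's second order Poincaré method [19] to (10), with the lines in $\mathcal K$ held fixed.

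### A. Derivative Bounds

Let $F(\xi)$ be the real or imaginary part of $Y_{\rm S}(k)$, $k\in\mathcal K$, and let $\nabla_lF$ be block $l$ of its gradient. Testing against an arbitrary vector and using (F1), the Cauchy–Schwarz inequality and (6), we obtain
$$|\nabla F|^2\lesssim\frac1N\sum_t\Lambda_t^2,\qquad|\nabla^2F\,v|^2\lesssim\frac1N\sum_t\Lambda_t^2\,\|\theta_t\mathcal Sv\|_\lambda^2.\tag{12}$$
The first bound and (7) give $\sigma_{\rm S}(k)\lesssim1$.

Next, for every line $l$,
$$\|\nabla_lF\|_q\lesssim N^{-1/2}.\tag{13}$$
Indeed, a unit vector $v$ in block $l$ has $\|\theta_t\mathcal Sv\|_\lambda\lesssim N^{-1/2}$. Hence (12) and (7) prove (13) for $\nabla_lF-\mathbb E\nabla_lF$. For the mean, note that
$$\frac{\partial Y_{\rm S}(k)}{\partial\xi_l}=\frac{A_l}N\sum_te^{j(\omega_l-\omega_k)t}\,b_k^T\Psi_{\omega_l}(\theta_tr).$$
The derivative with respect to $\overline{\xi_l}$ has $-\omega_l$ in place of $\omega_l$. By stationarity, the only mean that can be nonzero is $A_kb_k^T\mathbb E\Psi_{\omega_k}(r)$. It is $O(N^{-1})$ by (9), since $b_k^TG_{RZ,N}(j\omega_k)=0$.

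### B. A Hessian Estimate

Let $\gamma'$ be an independent copy of $\gamma$ and let $\mu\in[0,1]$. Put $\gamma_l^\mu=\mu\gamma_l+\sqrt{1-\mu^2}\,\gamma_l'$ for $l\notin\mathcal K$, and $\gamma_l^\mu=\gamma_l$ for $l\in\mathcal K$. Write $\xi_l^\mu=T(\gamma_l^\mu)$.

Let $J$ be block diagonal, with blocks $J_l$ that are uniformly bounded, uniformly Lipschitz functions of $(\gamma_l,\gamma_l')$. For $F_1,F_2$ as above and $\xi^{(1)},\xi^{(2)}\in\{\xi,\xi^\mu\}$, we claim that
$$\|\nabla^2F_1(\xi^{(1)})\,J\,\nabla F_2(\xi^{(2)})\|_2\lesssim N^{-1/2}.\tag{14}$$

Call a deterministic vector *flat* if its entries are $O(N^{-1/2})$. Suppose that a random vector $v$ satisfies
$$|\mathbb Ev|\lesssim1,\qquad\|\langle e,v-\mathbb Ev\rangle\|_{2q}\lesssim N^{-1/2}\quad\text{for all flat }e.\tag{15}$$
The values of $\mathcal Sv$ and of its derivative are inner products of $v$ with flat vectors. By (5), $\|\theta_t\mathcal S(v-\mathbb Ev)\|_\lambda$ therefore has $L^{2q}$ norm $O(N^{-1/2})$. Combining this with (6) for $\mathbb Ev$, and applying Hölder's inequality in (12), gives
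$$\|\nabla^2F\,v\|_q\lesssim N^{-1/2}.\tag{16}$$
No independence between $v$ and the argument of $F$ is needed.

First take $v=J^Te'$ with $e'$ flat. Then $\langle e,v\rangle$ is a sum of fewer than $N$ independent terms of size $O(N^{-1})$. So (15) holds, and (16) follows with $q=4$.

Next take $v=J\nabla F_2(\xi^{(2)})$. Its mean is bounded by (12). The gradient of $\langle e,v\rangle$ with respect to $(\gamma,\gamma')$ has norm at most
$$CN^{-1/2}|\nabla F_2|+C|\nabla^2F_2\,J^Te|.$$
By the first case this is $O(N^{-1/2})$ in $L^4$. Now (7) gives (15) with $q=2$, and (16) becomes (14).

### C. Application of Lemma 1

Let $W=(W_i)$ collect the real and imaginary parts of $\sqrt2\,Y_{\rm S}(k)/\sigma_{\rm S}(k)$ over the lines of $\mathcal K$ with $\sigma_{\rm S}(k)\ge c$. Its dimension is $d\le2m$. By Property 2 it has zero mean and covariance $I$.

Let $\mathcal G$ be generated by $(\gamma_l)_{l\in\mathcal K}$, and put $\Omega=\mathrm{Cov}(\mathbb E\{W|\mathcal G\})$. Applying (7) in the variables of $\mathcal G$ and using (13), we find $\mathrm{tr}\,\Omega\lesssim c^{-2}m^2/N$. Since $0\le\Omega\le I$, also $|\Omega|^2\le\mathrm{tr}\,\Omega$.

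Put $W^\circ=W-\mathbb E\{W|\mathcal G\}$. Take $J_l=DT(\gamma_l^\mu)DT(\gamma_l)^T$ for $l\notin\mathcal K$, and $J_l=0$ otherwise. Define
$$\Gamma_{ii'}=\int_0^1\langle\nabla W_i(\xi^\mu),J\,\nabla W_{i'}(\xi)\rangle\,d\mu.$$
Conditionally on $\mathcal G$, the Gaussian covariance identity reads $\mathrm{Cov}(f,g)=\int_0^1\mathbb E\langle\nabla f(\gamma^\mu),\nabla g(\gamma)\rangle\,d\mu$, with the gradients taken outside $\mathcal K$. It gives $\mathbb E\Gamma=I-\Omega$. For smooth compactly supported $\varphi$, it also gives
$$\mathbb E\{W^\circ\varphi(W^\circ+\eta\zeta)|\mathcal G\}=\mathbb E\{\Gamma\nabla\varphi(W^\circ+\eta\zeta)|\mathcal G\}=\eta^{-1}\mathbb E\{\Gamma\zeta\,\varphi(W^\circ+\eta\zeta)|\mathcal G\}.$$
Thus $W^\circ$ satisfies (11) with $B=0$.

Up to a factor $O(c^{-2})$, the integrand of $\Gamma_{ii'}$ is $\langle\nabla F_1(\xi^\mu),J\nabla F_2(\xi)\rangle$. Its gradient with respect to $(\gamma,\gamma')$ is bounded by a constant times
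$$|\nabla^2F_1\,J\nabla F_2|+|\nabla^2F_2\,J^T\nabla F_1|+\Big(\sum_l|\nabla_lF_1|^2|\nabla_lF_2|^2\Big)^{1/2}.$$
By (14) and (13), this is $O(N^{-1/2})$ in $L^2$. Inequality (7) then gives $\mathrm{var}(\Gamma_{ii'})\lesssim c^{-4}/N$, so $\|\Gamma-I\|_2^2\lesssim c^{-4}m^2/N$.

Apply Lemma 1 to $W^\circ$ and use $\|W-W^\circ\|_2^2=\mathrm{tr}\,\Omega$. This yields a standard normal $\Xi$, independent of $\mathcal G$, with
$$\|W-\Xi\|_2^2\lesssim c^{-4}m^2/N.\tag{17}$$

## Appendix E: Coupling of the Process Noise

The response need not be differentiable in the noise, so derivatives are replaced by resampling. Identity (20) is a form of Chatterjee's covariance formula [20]. Exchangeability is used to cancel the third order term, as in [8]. The density ratio that achieves this is the one in Barker's acceptance rule [21].

### A. Resampling

Now let $W$ collect the real and imaginary parts of $\sqrt2\,Y_{\rm P}(k)/\sigma_{\rm P}(k)$ over the lines of $\mathcal K$ with $\sigma_{\rm P}(k)\ge c$. Let $\mathcal G$ be generated by all of $\gamma$. Then $W=\sum_tQ_tz_{\rm P}(t)$, where the $Q_t$ are real $d\times2$ matrices with entries $O(c^{-1}N^{-1/2})$. By Parseval's identity,
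$$\Big|\sum_tQ_tv_t\Big|^2\lesssim c^{-2}\sum_t|v_t|^2.\tag{18}$$

Let $\Pi_{i,\mu}$ be the averaging operator that keeps each $\varepsilon_l$, $l\ne i$, independently with probability $\mu$, and otherwise replaces it by a fresh copy. Define
$$\Delta_{i,t}=z(t)-z^{[i]}(t),\qquad\tilde\Delta_{i,t}=\int_0^1\Pi_{i,\mu}\Delta_{i,t}\,d\mu,$$
and put $D_i=\sum_tQ_t\Delta_{i,t}=W-W^{[i]}$ and $\tilde D_i=\sum_tQ_t\tilde\Delta_{i,t}$. All four change sign when $\varepsilon_i$ and $\varepsilon_i'$ are exchanged.

Let $\delta_s=e^{-\lambda s}$ for $s\ge0$ and $\delta_s=0$ otherwise. By (F2) and Jensen's inequality,
$$\|\Delta_{i,t}\|_{12}+\|\tilde\Delta_{i,t}\|_{12}\lesssim\delta_{t-i},\qquad\|D_i\|_{12}\lesssim c^{-1}\sqrt{m/N}.\tag{19}$$
The geometric decay justifies all the sums over $i$ below.

Given $\mathcal G$, write the Hoeffding decomposition $W=\sum_{\mathcal I}W_{\mathcal I}$ over the finite nonempty sets of noise indices. Since $\int_0^1\mu^{|\mathcal I|-1}d\mu=1/|\mathcal I|$, we have $\mathbb E\{\tilde D_i|\mathcal G,\varepsilon\}=\sum_{\mathcal I\ni i}W_{\mathcal I}/|\mathcal I|$. Hence
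$$W=\sum_i\mathbb E\{\tilde D_i|\mathcal G,\varepsilon\}.\tag{20}$$
Put $\Gamma=\frac12\sum_i\tilde D_iD_i^T$. By antisymmetry and (20), $\mathbb E\{\Gamma|\mathcal G\}=\mathrm{Cov}(W|\mathcal G)$.

### B. Verification of (11)

Let $n_\eta$ be the density of $\eta\zeta$, and define
$$\Theta_i(v)=\frac{n_\eta(v-W)-n_\eta(v-W^{[i]})}{n_\eta(v-W)+n_\eta(v-W^{[i]})}.$$
Let $X$ be an integrable function of $(\gamma,\varepsilon,\varepsilon')$ that changes sign under the exchange of $\varepsilon_i$ and $\varepsilon_i'$. Then $X\Theta_i(v)$ is invariant under the exchange, so
$$\mathbb E\{Xn_\eta(v-W)|\mathcal G\}=\tfrac12\mathbb E\{X[n_\eta(v-W)-n_\eta(v-W^{[i]})]|\mathcal G\}=\mathbb E\{X\Theta_i(v)\,n_\eta(v-W)|\mathcal G\}.$$
Therefore $X$ and $X\Theta_i(W+\eta\zeta)$ have the same conditional mean given $(\mathcal G,W+\eta\zeta)$. Direct calculation gives
$$\Theta_i(W+\eta\zeta)=\tanh(\alpha_i+\beta_i),\qquad\alpha_i=\frac{\langle D_i,\zeta\rangle}{2\eta},\qquad\beta_i=\frac{|D_i|^2}{4\eta^2}.$$

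Take $X=(1+\beta_i)\tilde D_i$. It follows that $\tilde D_i$ has the same conditional mean as $\tilde D_i(\alpha_i+\psi_i)$, where
$$\psi_i=(1+\beta_i)\tanh(\alpha_i+\beta_i)-\alpha_i-\beta_i.$$
Since $\sum_i\tilde D_i\alpha_i=\Gamma\zeta/\eta$, (20) gives the identity in (11) with $\rho_\eta=\sum_i\tilde D_i\psi_i$.

We have $|\psi_i|\lesssim|\alpha_i|^3+\beta_i^{3/2}$. For $\beta_i\le1$ this follows from $|\tanh x-x|\le|x|^3/3$, $|\tanh x|\le|x|$ and Young's inequality. For $\beta_i>1$ it follows from $|\psi_i|\le1+2\beta_i+|\alpha_i|$. Thus $\|\psi_i\|_4\lesssim(m/N)^{3/2}(c\eta)^{-3}$. By (18) and (19),
$$\|\rho_\eta\|_2^2\lesssim c^{-2}\sum_t\Big(\sum_i\delta_{t-i}\|\psi_i\|_4\Big)^2.$$
Hence (11) holds with $B\lesssim c^{-4}m^{3/2}/N$.

### C. Concentration of $\Gamma$

Split $\Gamma-I$ into three parts. We show that the entries of each have mean square $O(c^{-4}/N)$.

*The part $\Gamma-\mathbb E\{\Gamma|\mathcal G\}$.* Resample the pair $(\varepsilon_l,\varepsilon_l')$. The resulting change in $\Delta_{i,t}$ has $L^4$ norm at most
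$$C\min(\delta_{t-i},\delta_{t-l})\le C(\delta_{t-i}\delta_{t-l})^{1/2}.$$
For $l\ne i$ this follows by grouping the double difference in its two possible ways, and for $l=i$ it follows from (19). By Jensen's inequality, the same bound holds for $\tilde\Delta_{i,t}$.

An entry of $\Gamma$ therefore changes in $L^2$ by at most a constant times
$$\frac1{c^2N}\sum_i\sum_{s,t=0}^{N-1}\delta_{s-i}(\delta_{t-i}\delta_{t-l})^{1/2}\lesssim\frac1{c^2N}\sum_t\delta_{t-l}^{1/2}.$$
The squares sum over $l$ to $O(c^{-4}/N)$. The Efron–Stein inequality, applied given $\mathcal G$, proves the claim.

*The part $\mathrm{Cov}(W|\mathcal G)-\mathrm{Cov}(W)$.* An entry of $\mathrm{Cov}(W|\mathcal G)$ is a linear combination of the entries of $\Sigma_\tau(\theta_tr)$, $0\le\tau\le t<N$, with coefficients $O(c^{-2}/N)$. By (F3) and (6), its gradient with respect to $\xi$ is at most $Cc^{-2}N^{-1}(\sum_t\Lambda_t^2)^{1/2}$. Now apply (7).

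*The part $\mathrm{Cov}(W)-I$.* Its entries are $O(c^{-2}/N)$ by Property 3.

Thus $\|\Gamma-I\|_2^2\lesssim c^{-4}m^2/N$. Since also $B\sqrt d\lesssim c^{-4}m^2/N$, Lemma 1 gives (17) for the process noise, with $\Xi$ independent of $\gamma$.

### D. Proof of Properties 4 and 5

Use independent auxiliary uniform variables for the two couplings. Undo the normalizations, which multiplies the errors by bounded factors. For each component whose standard deviation is below $c$, take a fresh independent normal variable with the required variance.

The vector $\Xi_{\rm S}$ is built from $\gamma$ and its own auxiliary variables, and it is independent of $(\gamma_k)_{k\in\mathcal K}$. Given $\gamma$ and those auxiliary variables, $\Xi_{\rm P}$ has a fixed product normal law. This proves all the independence statements.

Each fresh variable contributes twice its variance to the squared error. Under the hypothesis of Property 4 these contributions vanish, and (4) follows from (17). In general, the left hand side of (4) is at most $Cc^{-4}m/N+4c^2$. Taking $c=(m/N)^{1/6}$ proves Property 5. ∎

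## Appendix F: Proof of Proposition 1

Let $K\ge1$ bound the degree, and take $\lambda=\lambda_0/(K+1)$ and $p=2K$. Since $|x(-\tau)|\le e^{\lambda\tau}\|x\|_\lambda$, the mean $\Phi$ is a finite sum of bounded multilinear forms. This gives (F1).

Telescoping the products of noise factors and applying Hölder's inequality gives
$$\|z_x(0)-z_x^{[i]}(0)\|_{12}\lesssim(1+\|x\|_\lambda)^Ke^{\lambda_0i},$$
which implies (F2). The same estimate holds for $z_x-z_{x'}$, with the first factor replaced by $(1+\|x\|_\lambda+\|x'\|_\lambda)^{K-1}\|x-x'\|_\lambda$.

Write
$$\Sigma_\tau(x)-\Sigma_\tau(x')=\mathrm{Cov}\big(z_x(0)-z_{x'}(0),z_x(-\tau)\big)+\mathrm{Cov}\big(z_{x'}(0),z_x(-\tau)-z_{x'}(-\tau)\big).$$
Apply (8) to both terms, and use $\|\theta_{-\tau}x\|_\lambda\le e^{\lambda\tau}\|x\|_\lambda$. The resulting decay factor is $e^{(K\lambda-\lambda_0)\tau}=e^{-\lambda\tau}$, which proves (F3). ∎

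## Appendix G: Proof of Proposition 2

Since $f$ is bounded, Girsanov's theorem gives existence and uniqueness in law. All constants below depend on the system only, and not on the bounded continuous reference $r$.

### A. Forgetting of the Noise

Let $\mathsf x_r$ be the steady state solution of $\dot{\mathsf x}_r=\mathsf A\mathsf x_r+\mathsf B\mathsf br$, and put $v=\mathsf x-\mathsf x_r$. Then $v(t+1)$ is the sum of $e^{\mathsf A}v(t)$, a uniformly bounded term and a Gaussian term. In a suitable norm,
$$\mathbb E\{|v(t+1)|\,\big|\,v(t)\}\le a|v(t)|+a',\qquad a<1.$$
For bounded initial values, all moments of $v(t)$ are bounded uniformly in $t$ and $r$.

Let $\pi_v$ be the one-step transition density, and let $\pi_v^0$ be the one for $f=0$. By controllability, $\pi_v^0$ is a nondegenerate normal density. Under the law with $f=0$, the inverse Girsanov density has mean at most $K_0=\exp(\sup|f|^2)$. By the inequalities of Jensen and Markov, the set $\{\pi_v<s\pi_v^0\}$ has $\pi_v^0$-measure at most $sK_0$. Hence
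$$\int\min(\pi_v,\pi_{v'})\ge s\Big(\int\min(\pi_v^0,\pi_{v'}^0)-2sK_0\Big).$$
For small $s>0$ this is at least some $2\delta>0$ whenever $|v|+|v'|\le R_0=4a'/(1-a)$.

The coupling of Angel and Spinka [22, Proposition 4] samples all densities from a single Poisson process. Two samples with overlap $o=\int\min(\pi,\pi')$ agree with probability at least $o/(2-o)$. Use an independent Poisson process $\varepsilon_t$ for each step. Two chains driven by the same $\varepsilon_t$ then merge with probability at least $\delta$ when $\mathcal V=|v|+|v'|\le R_0$, and they stay together afterwards.

Following [23], put $\mathcal Q=1_{v\ne v'}(1+\kappa\mathcal V)$ with $\kappa=\delta/(4a')$. From distinct states, the mean of $\mathcal Q$ after one step is at most
$$1-\delta/2+\kappa a\mathcal V\quad\text{if }\mathcal V\le R_0,\qquad1+\kappa(1+a)\mathcal V/2\quad\text{otherwise}.$$
Thus $\mathbb E\mathcal Q$ contracts by a fixed factor $\varrho<1$ at each step.

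By the Borel–Cantelli lemma, chains started from zero in the remote past converge almost surely. Their limit defines the steady state and $H$. Hölder's inequality gives $\|z(0)-z^{[i]}(0)\|_{12}\lesssim\varrho^{|i|/24}$. Choose $\lambda>0$ with $\varrho^{1/12}e^{6\lambda}<1$. Then (F2) holds.

The coupling also shows that (2), together with its Wiener increments, has strong mixing coefficients $O(\varrho^\tau)$. Let $X$ be determined by time $t$, and let $X'$ depend only on the states and increments from time $t+\tau$ on. Davydov's inequality [24] gives
$$|\mathrm{Cov}(X,X')|\lesssim\varrho^{\tau/2}\|X\|_4\|X'\|_4.\tag{21}$$

### B. Smoothness of the Noise Averages

Fix $r$ and start (2) at time $-t_0$ from $\mathsf x_r(-t_0)$. Consider references $r'$ with $\sup|r'-r|\le1$. The initial value of $\mathsf x-\mathsf x_{r'}$ is then bounded, so the preceding estimates hold uniformly in $r'$ and $t_0$. The linear term $\mathsf dr$ satisfies (F1) and does not affect (F3), so we omit it.

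Replacing $r'$ by $r'+h$ multiplies the law by $\prod_{i=-t_0}^{-1}\mathcal L_i(h)$, where
$$\mathcal L_i(h)=\exp\big(I_i(h)-\tfrac12\mathbb EI_i^2(h)\big),\qquad I_i(h)=\int_i^{i+1}h(s)\,\mathsf b^Td\mathsf w(s).$$
For $1\le n\le6$, the $n$th derivative of $\mathbb Ez(0)$ in the directions $h_1,\dots,h_n$ is a sum over $(i_1,\dots,i_n)$ of terms $\mathbb E\{z(0)\prod_i\ell_i\}$. The product runs over the distinct indices, and $\ell_i$ is the corresponding derivative of $\mathcal L_i$ at zero. The $\ell_i$ are independent zero mean polynomials in the Gaussian variables $I_i(h_l)$. We may therefore center $z(0)$, after which its moments are uniformly bounded.

Let $-s$ be the earliest index. The intervals $[i,i+1]$ and the time $0$ leave a gap of length at least $s/n-1$. The product of the factors before that gap has zero mean. By (21), the term is at most
$$C\varrho^{s/(2n)}e^{n\lambda s}\prod_l\|h_l\|_\lambda.$$
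There are at most $ns^{n-1}$ such terms, and the sum over $s$ converges. The derivatives up to order six thus satisfy the bound in (F1) with $p=0$, uniformly in $t_0$. The means converge as $t_0\to\infty$. The Arzelà–Ascoli theorem, applied on finite dimensional spaces, gives (F1) for the limit.

Similarly, for $t_0>\tau$, the derivative of $\mathrm{Cov}(z(0),z(-\tau))$ in the direction $h$ equals
$$\sum_i\mathbb E\big\{(z(0)-\mathbb Ez(0))(z(-\tau)-\mathbb Ez(-\tau))^TI_i(h)\big\}.$$
One of the three zero mean factors is separated from the other two by a gap of at least $(\max(\tau,|i|)-1)/2$. By (21), the sum is at most
$$C\sum_{i<0}\varrho^{\max(\tau,|i|)/4}e^{\lambda|i|}\|h\|_\lambda\lesssim e^{-\lambda\tau}\|h\|_\lambda.$$
Letting $t_0\to\infty$ gives this Lipschitz bound locally. Subdividing the segment between two references proves (F3). ∎
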